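\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\qedsymbol}{QED.}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\rows}{rows}

\begin{document}

\title{Energy-Efficient Scheduling from Makespan Algorithms:\\
Reduction, Mechanisms, and Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $m$ machines that have their own speeds, working powers and idle powers, and that stay on until a common finishing time. Jobs are independent and non-divisible. The work in a set of jobs is any subadditive function, the same for all machines. For every fixed $\eps>0$, we turn any deterministic $\rho$-approximation algorithm for makespan on machines of different speeds into a $(1+\eps)\rho$-approximation algorithm for total energy, using polynomially many calls. The calls do not depend on the real machines. The same ratio is therefore achieved by a deterministic truthful mechanism when all speeds and powers are private, provided that the announced finishing time is binding. The number of calls grows as $m^{(1+o(1))\eps^{-1}\ln(1/\eps)}$, and this exponent is asymptotically optimal for machine-independent lists of schedules. For general subadditive work, every black-box reduction needs $m^{\Omega(1/\eps)}$ queries, even if it is adaptive and randomized and can minimize makespan exactly.
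\end{abstract}

\section{Introduction}

Much of the cost of running a system of machines is the cost of its energy, and machines draw power while they wait as well as while they work. Scheduling theory, however, has its richest supply of algorithms for the makespan. One would like to convert these algorithms into algorithms for energy, and keep their guarantees. Agrawal and Rao raise both sides of this question~\cite{AR16}. They describe energy minimization as strictly harder than makespan minimization, and they also propose to carry the makespan bound $1+\sqrt3/3$ of the LPT (largest processing time) rule over to energy. Their way of doing so can fail by an unbounded factor (Remark~\ref{rem:div}). In this paper we give a conversion that is valid for a broad class of jobs, and we show that its cost is nearly optimal.

Our results apply to systems of $m$ machines that stay on until a common finishing time. Each machine has an idle power, a start-up energy, and one or more performance levels. Each level has a speed and a working power, which is at least the idle power. Jobs are independent and non-divisible. The work needed for a set of jobs does not depend on the machine, and is \emph{subadditive}: doing two sets together takes no more work than doing them apart. Ordinary jobs with sizes have this property. So do jobs that share setups, and deliveries that share a route.

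For such systems, and for any fixed $0<\eps\le1/4$, we obtain the following.

\begin{enumerate}
\item \emph{Known machine specifications}:\\
In Section~\ref{sec:known} we show that any deterministic $\rho$-approximation algorithm for makespan on machines of different speeds gives, with polynomially many calls, a $(1+\eps)\rho$-approximation algorithm for energy. Energy and makespan thus have the same approximation threshold for every class of subadditive jobs whose work can be evaluated in polynomial time.

\item \emph{Private machine specifications}:\\
In Section~\ref{sec:private} each machine has a selfish owner, who alone knows its speeds, powers and start-up energy, and who must finish by the announced time. The same ratio is achieved by a deterministic truthful mechanism. For ordinary jobs, with or without class setups, this gives a truthful polynomial-time approximation scheme (PTAS) with arbitrarily many private parameters per machine.

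\item \emph{Number of makespan computations}:\\
We use $\mathcal O_\eps(m^{\xi})$ calls, where $\xi=(1+o(1))\eps^{-1}\ln(1/\eps)$ as $\eps\to0$. For general subadditive jobs, Section~\ref{sec:sharp} shows that no list of schedules prepared without seeing the machines can improve the leading constant of $\xi$. Section~\ref{sec:queries} shows that every black-box reduction for such jobs needs $m^{\Omega(1/\eps)}$ queries, even if it knows the machines and can minimize makespan exactly. In this sense energy is indeed harder than makespan.

\item \emph{The second measure of efficiency}:\\
Section~\ref{sec:second} considers the fraction of the energy that is spent on work. Even for ordinary jobs, a machine-independent list must be exponentially long to approximate this fraction within any constant factor.
\end{enumerate}

The method is to run the makespan algorithm on fictitious systems, which we call test systems, and then match the resulting sets of jobs to the real machines. If the speeds of a test system were proportional to the loads of an energy-minimal schedule, one call would be enough. Trying all rounded load vectors takes $m^{\Theta(\log m)}$ calls. We show that a small amount of merging makes the numbers of machines at different loads divide one another. Only polynomially many vectors have this property.

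Section~\ref{sec:rw} reviews earlier work, and Section~\ref{sec:model} defines the model. The test systems are constructed in Section~\ref{sec:test}. Algorithms, mechanisms and the query bound follow in Section~\ref{sec:alg}, and Section~\ref{sec:second} treats the second measure.

\section{Related Work}
\label{sec:rw}

Agrawal and Rao study energy with both working and idle power, for machines with one performance level and ordinary jobs~\cite{AR14,AR16}. They treat the divisible case, observe that the non-divisible case is NP-hard, and name multiple performance levels as an extension.

For ordinary jobs on machines of different speeds, Hochbaum and Shmoys give a PTAS for makespan~\cite{HS88}, and Kov\'acs bounds the ratio of LPT by $1+\sqrt3/3$~\cite{Kov10}. Shmoys and Tardos approximate makespan plus assignment cost within a factor of $2$, which covers the energy objective of Agrawal and Rao~\cite{ST93}. Epstein and Sgall give schemes for functions of the completion times~\cite{ES04}, Khuller \emph{et al.} for activation costs~\cite{KLS10}, and Aleman Espinosa \emph{et al.} for packing under a norm budget~\cite{AIS26}. These algorithms work directly with the job sizes. Beyond ordinary jobs, Jansen \emph{et al.} give a PTAS for makespan with setups~\cite{JMM19}, and G{\o}rtz \emph{et al.} give a constant factor for routing vehicles of different speeds~\cite{GMNR16}.

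Archer and Tardos introduced truthful scheduling with one private parameter per machine, its speed~\cite{AT01}. The work closest to ours is that of Dhangwatnotai \emph{et al.}~\cite{DDDR11}. Besides a randomized truthful PTAS for makespan, they give a deterministic quasi-polynomial scheme, which optimizes over partitions fixed before the speeds are seen. We follow this plan, and our divisibility rule makes it polynomial. Christodoulou and Kov\'acs obtain a deterministic truthful PTAS for makespan by a dynamic program over job configurations~\cite{CK13}, and Epstein \emph{et al.} cover further objectives~\cite{ELS16}. All these mechanisms are for ordinary jobs and one private parameter.

Exact optimization over a fixed range, with Vickrey--Clarke--Groves payments, is the maximal-in-range method of Nisan and Ronen~\cite{NR07}. Huang \emph{et al.} build such a range by running an algorithm on fictitious inputs, for symmetric one-parameter welfare problems~\cite{HWZ11}. Chawla \emph{et al.} rule out a truthful black-box reduction for makespan under general feasibility constraints~\cite{CIL12}.

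Several other ingredients are standard. Papadimitriou and Yannakakis obtain approximate Pareto sets by testing a grid of target vectors, whose size is exponential in the number of objectives~\cite{PY00}. Geometric rounding, and moving negligible loads to the largest machine, are common in approximation schemes. We count test systems by Rankin's trick from number theory. Hiding a random structure from value queries is a familiar device, used for example by Svitkina and Fleischer~\cite{SF11}.

\section{System Model}
\label{sec:model}

Let $\mathcal P$ be a set of $n\ge1$ jobs. A \emph{bundle} is a subset of $\mathcal P$. A \emph{workload} $\psi$ gives the work $\psi(B)$ needed for each bundle $B$. We require that $\psi(\emptyset)=0$, that $\psi(B)>0$ otherwise, and that
\begin{equation}
\psi(A\cup B)\le\psi(A)+\psi(B)\qquad\text{for disjoint }A,B.
\label{eq:sub}
\end{equation}
The workload is \emph{additive} if equality always holds, as it does for ordinary jobs.

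The machines are $c_1,\dots,c_m$. A \emph{partition} $(B_1,\dots,B_m)$ of $\mathcal P$ gives the possibly empty bundle $B_i$ to $c_i$, whose work is then $w_i=\psi(B_i)$. A \emph{schedule} is a partition together with a finishing time $T>0$.

The \emph{specification} of $c_i$ consists of an idle power $\gamma_i\ge0$, a start-up energy $\sigma_i\ge0$, and a finite non-empty list of levels. Level $l$ has speed $\upsilon_{il}>0$ and working power $\mu_{il}\ge\gamma_i$. The least energy with which $c_i$ does work $w$, while staying on until time $T$, is
\begin{equation}
e_i(w,T)=\gamma_iT+\sigma_i\mathbf 1_{w>0}
+\min\Big\{\sum_l(\mu_{il}-\gamma_i)t_l:\ t_l\ge0,\ \sum_lt_l\le T,\ \sum_l\upsilon_{il}t_l=w\Big\}.
\label{eq:e}
\end{equation}
This is $+\infty$ if the work cannot be done in time. Our objective is $E=\sum_ie_i(w_i,T)$.

A system is \emph{basic} if every machine has one level $(\upsilon_i,\mu_i)$ and no start-up energy. With $\Gamma=\sum_i\gamma_i$, we then have
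\begin{equation}
E=\Gamma T+\sum_{i=1}^m(\mu_i-\gamma_i)\frac{w_i}{\upsilon_i},
\qquad T\ge\max_i\frac{w_i}{\upsilon_i}.
\label{eq:basic}
\end{equation}
Basic systems with additive workloads form the model of~\cite{AR16}. Makespan minimization is the special case in which all working and idle powers equal $1$. Table~\ref{tab:notation} collects the notation.

\begin{table}[ht]
\centering
\begin{tabular}{cl}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$\psi(B)$ & Work needed for bundle $B$\\
$T$, $E$ & Finishing time and total energy\\
$e_i(w,T)$ & Energy of machine $c_i$ for work $w$ and finishing time $T$\\
$\Gamma$ & Total idle power\\
$\mathcal A$, $\rho$ & Given makespan algorithm and its ratio\\
$\mathcal U$ & Set of test systems\\
$\mathcal K$ & Catalogue of the partitions that $\mathcal A$ returns on $\mathcal U$\\
\bottomrule
\end{tabular}
\caption{Notation}
\label{tab:notation}
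\end{table}

We make the following assumptions.
\begin{enumerate}
\item There are no release times or precedence constraints, and every machine can execute every job.
\item We are given a deterministic algorithm $\mathcal A$ for makespan. For any $k\le m$ positive speeds $u_1,\dots,u_k$, it splits $\mathcal P$ into bundles $A_1,\dots,A_k$ such that $\max_j\psi(A_j)/u_j$ is at most $\rho$ times the minimum.
\item The accuracy $\eps\in(0,1/4]$ is rational. In statements about polynomial time, $\eps$ is fixed, all data are rational, and both $\mathcal A$ and the evaluation of $\psi$ take polynomial time.
\end{enumerate}

Only two facts about energy are needed.

\begin{lemma}
\label{lem:energy}
(a) If $\lambda\ge1$ and $0\le w'\le\lambda w$, then $e_i(w',\lambda T)\le\lambda e_i(w,T)$.

(b) For a fixed partition, $E$ is minimized at some $T=w_i/\upsilon_{il}$ with $w_i>0$.
\end{lemma}

\begin{proof}
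Part (a) is clear for $w=0$. For $w>0$, multiply all times $t_l$ in~\eqref{eq:e} by $w'/w\le\lambda$.

For (b), let $g_i$ be the lower convex envelope of $(0,0)$ and the points $(\upsilon_{il},\mu_{il}-\gamma_i)$. The minimum in~\eqref{eq:e} equals $Tg_i(w/T)$. So $E$ is finite exactly when $T\ge\max_i\min_lw_i/\upsilon_{il}$. On this range it is continuous and piecewise linear, with breakpoints among the values $w_i/\upsilon_{il}$. After the last of these values its slope is $\Gamma\ge0$.
\end{proof}

Before solving the problem, we note why the machines cannot be selected as for divisible jobs, which is how they are selected in~\cite{AR16}.

\begin{remark}
\label{rem:div}
Take a basic system with $\Gamma=1$ and three groups of machines. The first has one machine of speed $1$, and the second has $k^4$ machines of speed $k^{-2}$. In both groups $\mu_i=\gamma_i$. The third has $k$ machines of speed $1$ with $\mu_i-\gamma_i=1/k$. The first two groups do divisible work at energy $1/(k^2+1)<1/k$ per unit, so the divisible optimum leaves the third group idle. But $k$ non-divisible unit jobs need energy at least $k$ on the first two groups, and only $2$ on the third.
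\end{remark}

\section{Test Systems}
\label{sec:test}

In this section we construct speed vectors that depend only on $m$ and $\eps$. We count them, show that they account for every schedule, and then show that their number is essentially the least possible.

\subsection{Construction and Count}

Set
\[
h=\lceil\log_2(1/\eps)\rceil\ge2,\qquad \beta=\frac{1+\eps}{1+\eps/h}>1 .
\]
Let $L$ be the least positive integer such that $\delta=\beta^{-L}$ is at most $\eps/(3h)$. Let $H$ be the least positive integer with $\delta^{H-1}\le1/m$. Thus
\begin{equation}
\beta(1+3\delta)\le1+\eps,\qquad \beta^{-HL}\le\delta/m.
\label{eq:par}
\end{equation}

A \emph{test system} has $r_a\ge0$ machines of speed $\beta^{-a}$ for each integer $0\le a<HL$, where $r_0\ge1$, $\sum_ar_a\le m$, and
\begin{equation}
r_b\text{ divides }r_a\quad\text{whenever }b<a,\ \ b\equiv a\pmod L,\ \text{ and }r_a,r_b>0.
\label{eq:divides}
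\end{equation}
Let $\mathcal U$ be the set of all test systems. It includes the system with a single machine.

\begin{lemma}
\label{lem:count}
We have $|\mathcal U|\le C_\eps m^{\xi}$, where $C_\eps$ and $\xi$ depend only on $\eps$, and $\xi=(1+o(1))\eps^{-1}\ln(1/\eps)$ as $\eps\to0$. The set $\mathcal U$ can be listed in polynomial time.
\end{lemma}

\begin{proof}
Fix a residue modulo $L$, and consider the $H$ counts $r_a$ with that residue. Encode a zero count by $0$. Encode a positive count by its quotient by the preceding positive count, or by itself if there is none. By~\eqref{eq:divides} the code is a sequence of integers, and it determines the counts. The product $Q$ of its positive entries is the last positive count, or $1$ if there is none. Hence $Q\le m$.

For $s>1$, every code therefore has $(m/Q)^s\ge1$. Summing $(m/Q)^s$ over all sequences of $H$ non-negative integers shows that the number of codes is at most
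\[
m^s\Big(1+\sum_{j\ge1}j^{-s}\Big)^H\le m^s\Big(2+\frac1{s-1}\Big)^H .
\]
Put $\Lambda=\ln(1/\delta)$ and $s=1+1/\Lambda$. We have $H\le2+(\ln m)/\Lambda$. Multiplying over the $L$ residues gives the bound with
\[
C_\eps=(2+\Lambda)^{2L},\qquad \xi=L\Big(1+\frac{1+\ln(2+\Lambda)}{\Lambda}\Big).
\]
As $\eps\to0$, we have $\Lambda\to\infty$ and $\ln\beta=(1-o(1))\eps$. So $L=\lceil\ln(3h/\eps)/\ln\beta\rceil$ and $\xi$ are both $(1+o(1))\eps^{-1}\ln(1/\eps)$.

The codes with $Q\le m$ can be listed by depth-first search, since every valid prefix extends by zeros. We combine one code per residue, and keep the combinations with $r_0\ge1$ and $\sum_ar_a\le m$.
\end{proof}

\subsection{Covering Every Schedule}

Run $\mathcal A$ on each test system, and pad its output with empty bundles to get $m$ bundles. We call the resulting list $\mathcal K$ the \emph{catalogue}. It is computed with no knowledge of the real machines except their number.

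\begin{theorem}
\label{thm:cover}
For every workload $\psi$ and every partition $(B_1,\dots,B_m)$, the bundles of some entry of $\mathcal K$ can be ordered as $(A_1,\dots,A_m)$ so that
\[
\psi(A_i)\le(1+\eps)\rho\,\psi(B_i)\qquad\text{for every }i.
\]
\end{theorem}

\begin{proof}
We construct a suitable test system. Let $w_i=\psi(B_i)$, and choose the unit of work so that $\max_iw_i=1$. For $0\le a<HL$, put $c_i$ in \emph{class} $a$ if $\beta^{-a-1}<w_i\le\beta^{-a}$. Let $N_a$ be the size of class $a$. By~\eqref{eq:par}, the machines in no class have total work at most $\delta$.

We go through the classes in increasing order of $a$, and \emph{keep} $r_a$ machines of class $a$.

Case 1: There is no $b<a$ with $b\equiv a\pmod L$ and $r_b>0$. We keep all $r_a=N_a$ machines.

Case 2: Otherwise, let $b$ be the largest such index. We keep $r_a=r_b\lfloor N_a/r_b\rfloor$ machines. Fewer than $r_b$ machines of class $a$ are left over. They hand their bundles to \emph{distinct} kept machines of class $b$.

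Finally, the machines in no class hand their bundles to one kept machine of class $0$. Such a machine exists because $r_0=N_0\ge1$. Within a residue, each positive count is a multiple of the preceding positive count. So the counts $r_a$ define a test system $U$.

Only kept machines receive bundles, and they never pass them on. A kept machine of class $b$ receives at most one bundle from each class $b+jL$ with $j\ge1$, and that bundle has work at most $\delta^j\beta^{-b}$. One machine of class $0$ receives further work at most $\delta$. By~\eqref{eq:sub}, the final bundle of a kept machine of class $b$ has work at most
\[
\Big(\frac1{1-\delta}+\delta\Big)\beta^{-b}\le(1+3\delta)\beta^{-b}.
\]
Identify the kept machines of class $b$ with the machines of speed $\beta^{-b}$ in $U$. We have shown that the minimum makespan on $U$ is at most $1+3\delta$.

Now let $A_i$ be the bundle that $\mathcal A$, when run on $U$, gives to the kept machine $c_i$. Let $A_i=\emptyset$ if $c_i$ is not kept. For a kept machine of class $b$, \eqref{eq:par} gives
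\[
\psi(A_i)\le\rho(1+3\delta)\beta^{-b}\le\rho(1+3\delta)\beta w_i\le(1+\eps)\rho\,w_i.\qedhere
\]
\end{proof}

\subsection{Optimality of the Exponent}
\label{sec:sharp}

With an exact makespan algorithm, Theorem~\ref{thm:cover} and Lemma~\ref{lem:energy}(a) give a list of $\mathcal O_\eps(m^\xi)$ partitions that serves every system within a factor $1+\eps$. We now show that the leading constant of $\xi$ cannot be lowered. The workload used here has exponentially many jobs.

\begin{theorem}
\label{thm:sharp}
There are numbers $\ell=(1-o(1))\eps^{-1}\ln(1/\eps)$ and $C'_\eps>0$, depending only on $\eps$, such that for every $m>\ell$ some workload has the following property. If a list contains, for every basic system of $m$ machines, a partition whose bundles can be assigned with at most $1+\eps$ times the minimum energy, then it has at least $C'_\eps m^\ell$ entries.
\end{theorem}

\begin{proof}
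Let $g_a=(1+\eps+\eps^2)^{-a}$, and let $\ell$ be the largest integer with $g_\ell>\eps$. Put $K=\lceil2/\eps\rceil$ and $M=\lfloor m/(\ell+1)\rfloor$. An \emph{item} of class $a\in\{0,\dots,\ell\}$ has size $g_a$ and score $K^{\ell-a}$.

Consider the $M^{\ell+1}$ collections that have between $1$ and $M$ items of each class. Their total scores are positive integers not exceeding $2MK^\ell$. So some family $\Pi$ of at least $M^\ell/(2K^\ell)\ge C'_\eps m^\ell$ collections has a common total score. We regard all the items of all these collections as distinct.

A job is a choice of one item from every $\pi\in\Pi$. An item \emph{covers} the jobs that choose it. Let $\psi(B)$ be the least total size of a set of items covering $B$. This is a workload. For each entry of the list, fix a cheapest cover of each of its bundles. These covers together contain every item of some $\pi'\in\Pi$, since otherwise a job could choose a missing item from every collection. Label the entry with one such $\pi'$.

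Given $\pi\in\Pi$, take one machine of speed $g_a$ for each item of class $a$ in $\pi$. Give the remaining machines speed $\eps/2$, and let all powers be $1$, so that $E=mT$. Grouping the jobs by their choice in $\pi$ gives makespan at most $1$. So some entry achieves makespan at most $1+\eps$. It leaves the machines of speed $\eps/2$ empty, because a non-empty bundle has work more than $\eps$. Hence the items of its label $\pi'$ can be packed into bins, with one bin of capacity $(1+\eps)g_a$ for each item of class $a$ in $\pi$.

Such a bin holds no item of a class below $a$. If it holds an item of class $a$, it holds nothing else, since $\eps g_a<g_\ell$. Otherwise it holds fewer than $K$ items, all of classes above $a$, and their total score is less than $K^{\ell-a}$. As $\pi$ and $\pi'$ have equal scores, every bin holds exactly one item of its own class. Thus $\pi'=\pi$, and every member of $\Pi$ is the label of an entry.
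\end{proof}

\section{Algorithms and Complexity}
\label{sec:alg}

We now use the catalogue, first when the specifications of the machines are known and then when they are private. After that we bound from below the cost of any reduction from energy to makespan.

\subsection{Systems with Known Specifications}
\label{sec:known}

Let $\mathcal X$ be the set of schedules formed from an entry of $\mathcal K$, any ordering of its bundles, and any finishing time. Algorithm~\ref{alg:main} finds the best schedule in $\mathcal X$.

\begin{algorithm}[ht]
\footnotesize
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{Workload $\psi$, makespan algorithm $\mathcal A$, accuracy $\eps$, specifications of $m$ machines}
\Output{A partition and a finishing time}
\BlankLine
run $\mathcal A$ on every test system in $\mathcal U$ to obtain $\mathcal K$\;
\ForEach{entry $(A_1,\dots,A_m)$ of $\mathcal K$}{
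 \ForEach{positive $T$ of the form $\psi(A_j)/\upsilon_{il}$}{
  find a minimum-cost perfect matching of machines to bundles, where matching $c_i$ to $A_j$ costs $e_i(\psi(A_j),T)$\;
 }
}
return the schedule of least cost found\;
\caption{Energy minimization from a makespan algorithm}
\label{alg:main}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, Algorithm~\ref{alg:main} calls $\mathcal A$ at most $C_\eps m^\xi$ times and runs in polynomial time. It minimizes energy exactly over $\mathcal X$, and its energy is at most $(1+\eps)\rho$ times the minimum over all schedules.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:count} bounds the number of calls. Each entry needs polynomially many matchings, whose costs are given by the linear programs~\eqref{eq:e}. By Lemma~\ref{lem:energy}(b), the times tried include a best one for every ordering of the entry. So the output is optimal in $\mathcal X$.

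Let $(B_1,\dots,B_m)$ and $T$ form an energy-minimal schedule, and put $\lambda=(1+\eps)\rho$. Take $(A_1,\dots,A_m)$ from Theorem~\ref{thm:cover}, with finishing time $\lambda T$. This schedule lies in $\mathcal X$, and Lemma~\ref{lem:energy}(a) gives
\[
e_i(\psi(A_i),\lambda T)\le\lambda\,e_i(\psi(B_i),T)\qquad\text{for every }i.
\]
Summing over the machines completes the proof.
\end{proof}

The theorem can be applied to published makespan algorithms as they stand.

\begin{corollary}
\label{cor:apps}
For machines with arbitrary specifications, energy minimization has:
\begin{enumerate}
\item[(a)] a $(1+\eps)(1+\sqrt3/3)$-approximation for additive workloads that uses only LPT and matchings;
\item[(b)] a PTAS when jobs belong to classes, and $\psi(B)$ is the total size of the jobs in $B$ plus the setup sizes of the classes that meet $B$;
\item[(c)] a polynomial-time constant-factor approximation when jobs are points of a metric space other than a given depot, and $\psi(B)$ is the length of a shortest tour from the depot through $B$.
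\end{enumerate}
\end{corollary}

\begin{proof}
All three workloads are subadditive. For makespan with arbitrary speeds, LPT has ratio at most $1+\sqrt3/3$ in case (a)~\cite{Kov10}, there is a PTAS in case (b)~\cite{JMM19}, and there is a constant-factor algorithm in case (c)~\cite{GMNR16}.

In case (c) we do not evaluate $\psi$. We store the tours that $\mathcal A$ returns, and use their lengths as the works of the bundles. The guarantee of $\mathcal A$ bounds these lengths, so the last step in the proof of Theorem~\ref{thm:cover} applies to them. Algorithm~\ref{alg:main} uses only the stored works.
\end{proof}

\subsection{Systems with Private Specifications}
\label{sec:private}

Suppose that the workload and $m\ge2$ are public, but that only the owner of $c_i$ knows its specification. A \emph{mechanism} collects reported specifications, and announces a schedule and payments. Each machine must finish its bundle by the announced time $T$, and stays on until then. The utility of its owner is the payment minus the true energy $e_i(w_i,T)$. In particular, being unable to finish on time has infinite cost. The mechanism is \emph{truthful} if a true report maximizes each owner's utility, whatever the others report.

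\begin{theorem}
\label{thm:truthful}
In this setting, and under the assumptions of Section~\ref{sec:model}, there is a deterministic truthful mechanism whose energy is at most $(1+\eps)\rho$ times the minimum. Its schedule and payments are computed in polynomial time.
\end{theorem}

\begin{proof}
The set $\mathcal X$ does not depend on the reports, so we can use the maximal-in-range method. For $X\in\mathcal X$, write $e_j(X)$ and $\hat e_j(X)$ for the true and the reported energy of $c_j$. Run Algorithm~\ref{alg:main} on the reports, and let $X^*$ be its output.

Let $D_i$ be the minimum of $\sum_{j\ne i}\hat e_j(X)$ over the schedules $X\in\mathcal X$ that give $c_i$ no work. It is finite, because the one-machine test system puts all jobs in a single bundle. It does not depend on the report of $c_i$. Algorithm~\ref{alg:main} computes it if we give $c_i$ cost $0$ for an empty bundle and $+\infty$ for any other.

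Pay $D_i-\sum_{j\ne i}\hat e_j(X^*)$ to the owner of $c_i$. That owner's utility is
\[
D_i-\Big(e_i(X^*)+\sum_{j\ne i}\hat e_j(X^*)\Big).
\]
Every report leads to some $X^*\in\mathcal X$, and a true report leads to one that minimizes the bracket over $\mathcal X$. Hence the mechanism is truthful. Its ratio and running time follow from Theorem~\ref{thm:main}.
\end{proof}

If the schedule defining $D_i$ has finishing time $T_i$, a truthful owner has utility at least $-\gamma_iT_i$. Taking part is thus no worse than idling, unpaid, while the others do the work. All three results of Corollary~\ref{cor:apps} hold for truthful mechanisms, since the payments also use only the stored works. As makespan is a special case of energy, we further obtain a classification.

\begin{corollary}
For any class of workloads that can be evaluated in polynomial time, the infimum of the ratios achievable in deterministic polynomial time is the same for makespan with arbitrary speeds, for energy, and for truthful energy mechanisms in the above setting.
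\end{corollary}

The catalogue also gives a black-box reduction in the model of Archer and Tardos. There the owner of $c_i$ privately knows only $t_i=1/\upsilon_i$, has cost $t_iw_i$, and the objective is makespan. They prove that if $w_i$ is a non-increasing, integrable function of the reported $t_i$, then the payment $t_iw_i(t_i)+\int_{t_i}^\infty w_i(t)\,dt$ is truthful~\cite{AT01}.

\begin{proposition}
In the one-parameter model, with $m\ge2$ and under the assumptions of Section~\ref{sec:model}, there is a deterministic truthful polynomial-time mechanism with makespan ratio $(1+\eps)\rho$.
\end{proposition}

\begin{proof}
We use the fixed-range argument of~\cite{AT01,DDDR11}. Among all orderings of all entries of $\mathcal K$, choose one of least makespan. Break ties by the index of the entry, and then lexicographically. This choice can be computed by repeated bipartite matching, and Theorem~\ref{thm:cover} gives its ratio.

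Suppose that reports $t<t'$ by the owner of $c_i$ lead to choices $X$ and $X'$, which give $c_i$ works $x<x'$. Write the makespan of $X$ as $M(X,t)=\max(tx,y)$, where $y$ is due to the other machines. Since $t'x<t'x'\le M(X',t')\le M(X,t')$, we have $M(X,t')=y=M(X,t)$. Therefore
\[
M(X',t')\le M(X,t')=M(X,t)\le M(X',t)\le M(X',t').
\]
Both choices are then optimal for both reports, which contradicts the fixed tie-breaking. So $w_i$ is non-increasing.

The choice can change only at the polynomially many points $t_jz/z'$, where $j\ne i$ and $z,z'$ are positive works in $\mathcal K$. For large $t$, machine $c_i$ gets no work. The integral is thus a finite sum that can be computed in polynomial time.
\end{proof}

\subsection{Number of Makespan Computations}
\label{sec:queries}

Theorem~\ref{thm:sharp} concerns lists made without seeing the machines. A reduction might hope to do much better by studying the machines and choosing its calls adaptively. We allow it two kinds of query. A \emph{value query} returns $\psi(B)$ for a given bundle $B$. A \emph{makespan query} returns an exactly optimal partition for a given speed vector of any length. A black-box reduction has to work whichever optimal partition is returned.

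\begin{theorem}
\label{thm:queries}
There is an absolute constant $c>0$ such that the following holds for every $\eps\in(0,1/4]$ and all sufficiently large $m$. For some basic system of $m$ machines, every randomized black-box reduction that knows the system, and that finds a schedule within $1+\eps$ of the minimum energy with probability at least $1/2$, needs more than $m^{c/\eps}$ queries in the worst case. This holds already for monotone integer-valued workloads with at most $m^4$ jobs.
\end{theorem}

\begin{proof}
We construct a system whose energy is governed by $\sum_iw_i^2$, and hide a partition that makes this sum small. We use Hoeffding's inequality~\cite{Hoe63}: a sum of $r$ independent variables in $[0,1]$ exceeds its mean by $s$ or more with probability at most $e^{-2s^2/r}$.

\medskip\noindent\textbf{The system.}
Put
\[
J=\Big\lfloor\frac{\ln m}{4096\,\eps}\Big\rfloor,\qquad
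\omega=\lfloor m^{11/4}\rfloor,\qquad \Gamma=J\omega,\qquad
q=\lceil(1+3\eps)\Gamma\rceil\le2\Gamma .
\]
Let $x_0=m$ and $x_{a+1}=\lceil(1+16\eps)x_a\rceil$. For large $m$ we have $x_{a+1}\le e^{32\eps}x_a$, and so $x_{16J}\le m^{9/8}$. For $0\le a<16J$, let $N_a=\lfloor\omega/x_a^2\rfloor$. Then, for large $m$,
\begin{equation}
\tfrac12m^{1/2}\le N_a\le m^{3/4},\qquad
(1-\eps)\omega\le N_ax_a^2\le\omega,\qquad \sum_aN_a\le m.
\label{eq:Na}
\end{equation}
The system has $N_a$ machines of speed $x_a$ for each $a$, and further machines of speed $x_0$ to make $m$ in all. Set $\gamma_i=\Gamma/m$ and $\mu_i=\gamma_i+\upsilon_i^2$. By~\eqref{eq:basic} and $\upsilon_i\ge w_i/T$, every feasible schedule has
\begin{equation}
E=\Gamma T+\sum_i\upsilon_iw_i\ \ge\ \Gamma T+\frac1T\sum_iw_i^2\ \ge\ 2\Big(\Gamma\sum_iw_i^2\Big)^{1/2}.
\label{eq:l2}
\end{equation}

\medskip\noindent\textbf{The random workload.}
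Split $\{0,\dots,16J-1\}$ into $J$ blocks of $16$ indices. Form $Y$ by choosing one index from each block, uniformly and independently. Create $N_a$ \emph{items} of size $x_a$ for each $a\in Y$. The number $k$ of items satisfies $Jm^{1/2}/2\le k\le m$.

The jobs form $q$ rows of $m$ jobs each, so $n\le m^4$. Fix a sequence of $m$ items in which every item occurs $\lfloor m/k\rfloor$ or $\lceil m/k\rceil$ times. Label the jobs of each row by an independent uniformly random permutation of this sequence. Thus every label occurs in every row.

Let $\rows(B)$ be the number of rows that meet $B$. For a set $I$ of items, let $x(I)$ be its total size, and let $\mathcal P_I$ be the set of jobs with labels in $I$. Define
\begin{equation}
\psi_0(B)=\big\lceil\sqrt{\rows(B)}\,\big\rceil,\qquad
\psi(B)=\min_I\big\{x(I)+\psi_0(B\setminus\mathcal P_I)\big\}.
\label{eq:hidden}
\end{equation}
The function $\psi_0$ is monotone and subadditive. So is $\psi$, where subadditivity follows by uniting the minimizing sets $I$. Also $\psi\le\psi_0$, and $\psi$ is positive on non-empty bundles.

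For each item, give the jobs with that label to a separate machine whose speed is the size of the item. This is feasible with $T=1$. By~\eqref{eq:Na}, the minimum energy is therefore at most $\Gamma+J\omega=2\Gamma$. On the other hand, suppose that $\psi=\psi_0$ on all bundles of a partition. Then $\sum_iw_i^2\ge q$, and~\eqref{eq:l2} gives
\begin{equation}
E\ge2\Gamma\sqrt{1+3\eps}>(1+\eps)\,2\Gamma .
\label{eq:gap}
\end{equation}
We now show that a fixed query almost always has a \emph{default} answer, which does not depend on the random choices.

\medskip\noindent\textbf{Value queries.}
The default answer for $B$ is $\psi_0(B)$. Suppose that $B$ meets $r\ge1$ rows, and fix one job of $B$ in each of them. Given $Y$, the labels of these jobs are independent, and each equals a given item with probability at most $2/k$. Except with probability $me^{-m^2/2}$, no label occurs on more than $2r/k+m\sqrt r/2$ of these jobs.

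In that event, removing $\mathcal P_I$ empties at most $|I|(2r/k+m\sqrt r/2)$ rows of $B$. We have $\sqrt r-\sqrt{r'}\le(r-r')/\sqrt r$ for $0\le r'\le r$, and $2\sqrt r/k\le2\sqrt q/k\le6m^{7/8}$. So for non-empty $I$ and large $m$,
\[
\psi_0(B)-\psi_0(B\setminus\mathcal P_I)\le1+|I|\big(6m^{7/8}+m/2\big)\le m|I|\le x(I).
\]
Hence $\psi(B)=\psi_0(B)$, except with probability at most $me^{-m^2/2}$.

\medskip\noindent\textbf{Makespan queries.}
Fix speeds $s_1,s_2,\dots$, and let $T_0$ be the least $T$ with $\sum_i\lfloor Ts_i\rfloor^2\ge q$. The default answer is a fixed partition that gives machine $i$ at most $\lfloor T_0s_i\rfloor^2$ whole rows. Its makespan is at most $T_0$. We let the query return it whenever it is optimal.

Put $u_i=\lceil T_0s_i\rceil-1$. This equals $\lfloor Ts_i\rfloor$ for $T$ just below $T_0$, so
\begin{equation}
\sum_iu_i^2\le q-1\le(1+3\eps)\Gamma .
\label{eq:u}
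\end{equation}
Suppose that the default answer is not optimal. Since $\psi$ takes integer values, some partition $(B_i)$ has $\psi(B_i)\le u_i$ for all $i$. Let $I_i$ attain the minimum in~\eqref{eq:hidden} for $B_i$. If some item were in no $I_i$, its label would be left in every row. This would give $q\le\sum_i\rows(B_i\setminus\mathcal P_{I_i})\le\sum_iu_i^2$, contrary to~\eqref{eq:u}. So all the items can be packed into bins of capacities $u_i$.

We show that such a packing is unlikely to exist. Let the \emph{weight} of an item be the square of its size. Call an item of size $y$ \emph{loose} if its bin has capacity at least $(1+16\eps)y$, and \emph{tight} otherwise. A bin of capacity $u$ holding sizes $y_1,y_2,\dots$ satisfies
\[
u^2\ge\sum_juy_j\ge\sum_jy_j^2+16\eps\sum_{j\text{ loose}}y_j^2 .
\]
The total weight is at least $(1-\eps)\Gamma$ by~\eqref{eq:Na}. Summing over the bins and using~\eqref{eq:u}, we find that the loose items weigh at most $\Gamma/4$. The tight items therefore weigh at least $\Gamma/2$.

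For $0\le a<16J$, define
\[
z_a=\min\Big\{\omega,\ \sum_{i:\ x_a\le u_i<x_{a+1}}u_i^2\Big\}.
\]
These numbers depend only on the query, and their sum is at most $2\Gamma$. The tight items of size $x_a$ lie in the bins counted in $z_a$, so they weigh at most $z_a$. A packing thus requires $\sum_{a\in Y}z_a/\omega\ge J/2$. This is a sum of $J$ independent variables in $[0,1]$, and its mean is at most $2J/16=J/8$. So the default answer fails with probability at most $e^{-2(3/8)^2J}\le e^{-J/4}$.

\medskip\noindent\textbf{All queries together.}
Take $c=10^{-5}$ and a reduction that makes at most $Q=m^{c/\eps}$ queries. Fix its random bits, and run it on default answers, stopping it if it exceeds $Q$ queries. This fixes a sequence of queries and at most one output. Count the $m$ bundles of the output as further value queries. The probability that any true answer differs from its default is at most
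\[
Qe^{-J/4}+(Q+m)\,me^{-m^2/2}.
\]
This tends to $0$, because $e^{-J/4}\le2m^{-1/(16384\eps)}$. If no answer differs, the reduction produces that same output, which fails by~\eqref{eq:gap}. Averaging over the random bits shows that, for some workload, the success probability is below $1/2$.
\end{proof}

Thus the exponent in Theorem~\ref{thm:main} is within a factor $\mathcal O(\log(1/\eps))$ of the best possible for any black-box reduction. In particular, no such reduction works with $f(\eps)(mn)^{\mathcal O(1)}$ queries, for any function $f$.

\section{Energy Efficiency: The Second Measure}
\label{sec:second}

Agrawal and Rao distinguish total energy from the \emph{working fraction} of a basic system,
\[
F=\frac1E\sum_{i=1}^m\mu_i\frac{w_i}{\upsilon_i},
\]
which they relate to the Power Usage Effectiveness of a data center~\cite{AR16}. They note that the two measures can have different optimal schedules. We show that the measures also differ in whether a short catalogue exists. It is enough to consider systems in which all powers are $1$, so that $F=\frac1{mT}\sum_iw_i/\upsilon_i$.

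\begin{theorem}
\label{thm:pue}
For every $0<\alpha\le1$ and $m\ge4/\alpha$, there is an additive workload of $n=\mathcal O_\alpha(m)$ jobs with the following property. Suppose that, for every speed vector that admits $F=1$, a list contains a partition whose bundles can be assigned with $F\ge\alpha$. Then the list has at least $2^m/(n+1)$ entries.
\end{theorem}

\begin{proof}
Let $R=\lceil8/\alpha\rceil$, $\theta=4^{2/\alpha}$, $t=\lceil2\theta\rceil$ and $n=t(m-1)+1$. The jobs have sizes $R,R^2,\dots,R^n$. Call $z$ the \emph{leader} of a bundle if its largest job has size $R^z$. Its work then lies in $[R^z,2R^z)$.

Split $\{1,\dots,n-1\}$ into $m-1$ blocks of size $t$, and choose $s_i$ from block $i$ uniformly and independently. Let $\upsilon_i=R^{s_i}$ for $i<m$, and let $\upsilon_m$ be the total size of the jobs whose exponents were not chosen. These speeds admit $F=1$.

Fix a partition, and let $Z$ be its set of leaders. Assign its bundles in any way. We may take $T$ to be the makespan, since a larger $T$ only lowers $F$. Then $1/2<T<R^n$, so $R^d\le T<R^{d+1}$ for one of the $n+1$ integers $d\in\{-1,\dots,n-1\}$.

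If a machine $c_i$ with $i<m$ has leader $z$, then $z\le s_i+d$. If this inequality is strict, the machine works for time at most $2T/R$. Let $X_d$ be the number of $i<m$ with $s_i+d\in Z$. Then
\[
F\le\frac2R+\frac{1+X_d}m\le\frac\alpha2+\frac{X_d}m .
\]
For fixed $d$, the variable $X_d$ is a sum of independent indicators, and its mean is at most $|Z|/t\le m/t$. So $\mathbb E[\theta^{X_d}]\le e^{\theta m/t}\le2^m$. Markov's inequality gives
\[
\Pr[X_d\ge\alpha m/2]\le2^m\theta^{-\alpha m/2}=2^{-m}.
\]
Hence one partition serves the random speeds with probability at most $(n+1)2^{-m}$, whereas the list has to serve all of them.
\end{proof}

For these same jobs, a polynomial list comes within $1+\eps$ of the minimum energy on every system. By Theorem~\ref{thm:pue}, for large $m$ there is a system that admits working fraction $1$, but on which every schedule from that list has working fraction below $\alpha$.

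\end{document}
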